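# Root-n Estimation in Covariate Adjusted Regression with Hölder Distortions of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** In covariate adjusted regression, the variables of a linear model are seen only after multiplication by unknown mean-one functions of an observed, independent confounder. For a scalar confounder and twice continuously differentiable distortions, the local polynomial estimator of Şentürk and Nguyen (2006), with bandwidth $h$, has error $O_p(n^{-1/2})+O_p(h^2)$. We construct a single estimator that is root-$n$ consistent and asymptotically normal whenever the predictor distortions are positive and Hölder continuous of some unknown order $s\in(0,1]$. The confounder may have any fixed dimension $d$ and any distribution on the unit cube, and the response distortion need only be bounded. The predictors may have any distribution with finite, nonsingular covariance. The errors need only finite variance and conditional mean zero. In this model Hölder continuity is the exact boundary: under any concave modulus of continuity that is not Hölder, every estimator misses the root-$n$ rate at some fixed distribution. The limit theorem is pointwise. For known $s$, a second estimator, in closed form, is uniformly root-$n$ consistent on bounded classes in which a certain singular value stays away from zero. This singular value is positive for an open dense set of predictor distributions. Without a restriction of this kind, a uniform root-$n$ rate is impossible when $s<d/4$, even with one predictor.

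**Keywords:** Hölder continuity; Mellin transform; Multiplicative distortion; Multivariate confounder; Polynomial relations; Root-$n$ consistency.

**Running Title:** Root-$n$ Estimation in CAR

## 1. Introduction

Clinical measurements often scale with characteristics of the patient, such as body size, and the way in which they scale is seldom known. Covariate adjusted regression (CAR) was introduced by Şentürk and Müller (2005) for this situation. With one predictor, the data are a confounder $U$ and the distorted variables

$$\tilde Y=\psi(U)Y,\qquad \tilde X=\phi(U)X,$$

where $U$ is independent of $(X,Y)$ and the unknown functions $\psi$ and $\phi$ have mean one. The targets are the coefficients of the unobserved regression $Y=\gamma_0+\gamma_1X+e$.

Şentürk and Nguyen (2006, Theorem 1) fitted local linear regressions in $U$ with bandwidth $h$, averaged the fitted coefficients, and obtained the error bound $O_p(n^{-1/2})+O_p(h^2)$. They assumed a scalar confounder with a smooth positive density, twice continuously differentiable distortions, and predictors with nonzero means and more than four moments. Şentürk and Müller (2006) proved asymptotic normality of a binning estimator for equally smooth distortions. Cui, Guo, Lin and Zhu (2009) obtained asymptotic normality, also for nonlinear models, by dividing out kernel estimates of the distortions. Delaigle, Hall and Zhou (2016) removed the condition of nonzero means in the nonparametric model by calibrating with absolute values, and Zhang and Zhou (2020) did so for the linear model. All of these results concern smooth functions of a scalar confounder. Zhang, Zhu and Liang (2012) allowed several confounders acting through a single index.

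One might expect the root-$n$ rate to require smoothness that grows with the dimension $d$ of the confounder. This is so in the related problem of estimating a constant variance when the regression function is Hölder of order $s\le1$. There the minimax rate is $n^{-1/2}\vee n^{-4s/(4s+d)}$ (Shen, Gao, Witten and Han (2020); Aronow and Lopatto (2026)). We show that, at any fixed distribution, CAR has no such threshold. Under second moment conditions, one estimator is root-$n$ consistent and asymptotically normal for every $s>0$, every $d$, every distribution of $U$ on the unit cube, and every predictor distribution with nonsingular covariance. The response distortion needs no smoothness at all. We also prove a converse: the Hölder condition on the predictor distortions cannot be replaced by any weaker concave modulus of continuity.

Our starting point is that a crude calibration leaves a small multiplicative measurement error, whose effect is described, to order $o(n^{-1/2})$, by finitely many numbers. The idea of estimating such numbers together with the target is due to Evdokimov and Zeleneev (2023), following small-error expansions such as that of Chesher (1991). It is related to higher-order orthogonality (Mackey, Syrgkanis and Zadik (2018); Jin, Mackey and Syrgkanis (2025); Bonhomme, Jochmans, Newey and Weidner (2026)). These methods require a nondegeneracy condition, such as a Jacobian of full rank or non-Gaussian noise. In CAR the corresponding condition fails for predictors as ordinary as gamma variables. The main new step here is to dispense with it. A failure of rank is an exact polynomial relation among Mellin transforms, and we show that the degrees of these relations supply the missing information.

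Section 2 gives the model and the transforms. Section 3 contains two estimators with their pointwise and uniform limit theory, and Section 4 contains the lower bounds. The technical conditions and all proofs are in the Appendix.

## 2. Covariate Adjusted Regression

Let $X=(X_1,\dots,X_p)$ and

$$Y=\gamma_0+\sum_{r=1}^p\gamma_rX_r+e,\qquad E(e\mid X)=0. \tag{1}$$

We observe $n$ independent copies of $(U,\tilde X,\tilde Y)$, where $U\in[0,1]^d$ is independent of $(X,e)$ and

$$\tilde Y=\psi(U)Y,\qquad \tilde X_r=\phi_r(U)X_r,\qquad E\psi(U)=E\phi_r(U)=1,\qquad \phi_r>0. \tag{2}$$

Put $m=p+2$ and $Z=(Z_0,\dots,Z_{p+1})=(1,X_1,\dots,X_p,Y)$. With $\phi_0=1$ and $\phi_{p+1}=\psi$, the observed variables are $\tilde Z_j=\phi_j(U)Z_j$. We write $\gamma=(\gamma_0,\dots,\gamma_p)$ and $b=(-\gamma_0,\dots,-\gamma_p,1)$. For vectors, $|\cdot|$ is the maximum norm.

Mellin transforms are the usual tool for multiplicative errors; see, for example, Brenner Miguel, Comte and Johannes (2021). For a sign pattern $\sigma\in\{-1,0,1\}^p$ and $t\in T=[-1,1]^p$, define

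$$\chi^\sigma_t(x)=1\{\operatorname{sgn}x=\sigma\}\exp\Big(\mathrm i\sum_{r:\sigma_r\ne0}t_r\log|x_r|\Big),\qquad M_j^\sigma(t)=E\{Z_j\chi_t^\sigma(X)\}.$$

Functions of $t$ are regarded as elements of the complex space $L^2(T)$, with the uniform probability measure and norm $\|\cdot\|$. We omit $\sigma$ when it is fixed, and write $c\cdot M=\sum_jc_jM_j$. Model (1) implies

$$b\cdot M^\sigma=0\quad\text{for every }\sigma. \tag{3}$$

Suppose that $\hat X_r=\tilde X_r/\hat\phi_r(U)$ for fixed positive functions $\hat\phi_r$, and let $\eta_r=\log(\phi_r/\hat\phi_r)$. By independence,

$$E\{\tilde Z_j\chi_t^\sigma(\hat X)\}=M_j^\sigma(t)\;E\Big[\phi_j(U)\exp\Big\{\mathrm i\sum_{r:\sigma_r\neq0}t_r\eta_r(U)\Big\}\Big]. \tag{4}$$

Since the multiplier $\tilde Z_j$ is left uncalibrated, the last factor equals one at $t=0$, and $\psi$ never has to be estimated. If $\eta$ is bounded by a negative power of $n$, that factor is a polynomial of fixed degree up to an error $o(n^{-1/2})$.

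The difficulty is to separate these polynomials from $\gamma$. For example, if $p=1$ and $X$ is gamma with shape $a$ and unit scale, then $M_1(t)=(a+\mathrm it)M_0(t)$. The constant terms of polynomials $c_0,c_1$ therefore cannot be recovered from $c_0M_0+c_1M_1$.

## 3. Estimation Procedures

Both procedures have two steps. The first produces empirical versions of (4), and the second removes the unknown factors.

### 3.1. Preliminary calibration via binning

Reserve the first $n_0=\lfloor n^{9/10}\rfloor$ observations as a pilot sample, and let $N=n-n_0$. The bins of level $l$ are the dyadic cubes of side $2^{-l}$ that partition $[0,1]^d$. We use the levels $0\le l\le\ell$, where $\ell=\lfloor(\log_2n)/(10d)\rfloor$. A bin is *full* if it contains at least $n^{1/4}$ pilot observations.

For a full bin $Q$, let $\hat\phi_r(Q)$ be the pilot average of $|\tilde X_r|$ in $Q$, divided by its average over the whole pilot sample. If the first average is zero, set $\hat\phi_r(Q)=1$. This is a binned form of the calibration of Delaigle, Hall and Zhou (2016). Put $\hat\phi_r(u)=\hat\phi_r(Q)$ when $u$ lies in a full bin $Q$ of level $\ell$, and $\hat\phi_r(u)=1$ otherwise. From the remaining observations compute

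$$F_j^\sigma(t)=\frac1N\sum_{i>n_0}\tilde Z_{ji}\,\chi_t^\sigma(\hat X_i),\qquad \hat X_{ri}=\tilde X_{ri}/\hat\phi_r(U_i).$$

The pilot sample also selects the degree of the correction. Let $\hat q$ be the least integer $q\ge1$ such that

$$|\hat\phi_r(Q')-\hat\phi_r(Q)|\le q2^{-l/q}+1/\log n \tag{5}$$

for all $r$, all $l<\ell$, and all full bins $Q'\subset Q$ of levels $l+1$ and $l$. Set $\hat K=10d\hat q$. Choosing the first of a sequence of closed hypotheses that fits the data is a familiar device; compare Dembo and Peres (1994).

### 3.2. Estimation via polynomial relations

Fix $\sigma$ and take $K=\hat K$. Let $\mathcal P_k$ be the space of complex polynomials in $t$ of total degree at most $k$, with $\mathcal P_{-1}=\{0\}$. Polynomials and vectors of polynomials carry the Euclidean norm of their coefficients. For $\mathbf k\in\{-1,0,1,\dots\}^m$, write $\mathcal P_{\mathbf k}=\prod_j\mathcal P_{k_j}$ and $S(\mathbf k)=\{j:k_j\ge0\}$.

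A *relation* is a vector $c$ of polynomials with $c\cdot M=0$. Let $\nu(\mathbf k)$ be the dimension of the space of relations in $\mathcal P_{\mathbf k}$. Writing $\mathbf 1_S$ for the indicator vector of $S$, call $\mathbf k$ *rigid* if

$$\nu(\mathbf k)=1,\qquad \nu(\mathbf k-\mathbf 1_{\{j\}})=0\ \text{ for all }j\in S(\mathbf k),\qquad \nu(\mathbf k+K\mathbf 1_{S(\mathbf k)})=\dim\mathcal P_K. \tag{6}$$

A rigid $\mathbf k$ thus carries a relation $c^{\mathbf k}$ of norm one whose entries have exactly the degrees $k_j$. The only relations in $\mathcal P_{\mathbf k+K\mathbf 1_{S(\mathbf k)}}$ are its multiples $gc^{\mathbf k}$ with $g\in\mathcal P_K$. Let $\mathcal R$ be the finite set of rigid $\mathbf k$ with all entries at most $m^mK$.

Estimate $\nu(\mathbf k)$ by the number of singular values of the map $c\mapsto c\cdot F$ on $\mathcal P_{\mathbf k}$ that do not exceed $1/\log n$. Using these estimates in (6) gives a set $\hat{\mathcal R}$. Let

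$$\mathcal D=\{\rho\in\mathcal P_K^m:\rho_j(0)=0\text{ for all }j\},$$

and let $\hat\rho$ be a measurable minimizer of

$$J(\rho)=\sum_{\mathbf k\in\hat{\mathcal R}}\ \min_{c\in\mathcal P_{\mathbf k},\,\|c\|=1}\Big\|\sum_jc_je^{\rho_j}F_j\Big\|^2,\qquad \rho\in\mathcal D,\quad\|\rho\|\le1/\log n. \tag{7}$$

This is a small correction that restores the detected relations, with their detected degrees, as nearly as possible. Carry it out for each $\sigma$, put $G_j^\sigma=\exp(\hat\rho_j^\sigma)F_j^\sigma$, and define

$$\hat\gamma=\arg\min_{g\in\mathbb R^{p+1}}\sum_\sigma\Big\|G_{p+1}^\sigma-\sum_{r=0}^pg_rG_r^\sigma\Big\|^2. \tag{8}$$

Least squares solutions that are not unique are taken to have minimum norm. The estimator uses no knowledge of the smoothness of the distortions.

**Theorem 1.** *Suppose that Conditions C1–C4 of the Appendix hold, with any $p,d\ge1$ and any Hölder order $s\in(0,1]$. Then*

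$$\sqrt n\,(\hat\gamma-\gamma)\ \xrightarrow{d}\ N(0,\Sigma),$$

*where $\Sigma$ is the finite, possibly singular, covariance matrix in (A.7). In particular, $\hat\gamma_r=\gamma_r+O_p(n^{-1/2})$ for $r=0,\dots,p$.*

The models in Theorem 1 of Şentürk and Nguyen (2006) satisfy C1–C4 with $d=s=1$, after rescaling $U$. Here we read their independence condition as joint independence of $U$, $X$ and $e$, and include the nonsingularity of the predictor moment matrix that their proof uses. Theorem 1 also covers discontinuous $\psi$, discrete or singular confounders, predictors with mean zero, and heteroscedastic errors.

### 3.3. Estimation via polynomial least squares

Because $\hat\gamma$ involves consistent model selection, its limit should not be expected to hold uniformly (Leeb and Pötscher (2005)). For most predictor distributions a simpler estimator gives a uniform result.

Suppose that $s$ is known, put $K=\lceil10d/s\rceil$, and fix $\sigma\in\{-1,1\}^p$. For positive predictors, take $\sigma=(1,\dots,1)$. Solve the linear least squares problem

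$$\check c=\arg\min_{c\in\mathcal P_K^{p+1}}\Big\|F_{p+1}-\sum_{r=0}^pc_rF_r\Big\|^2,\qquad\text{and set}\quad\check\gamma_r=\operatorname{Re}\check c_r(0). \tag{9}$$

Its conditioning is measured by

$$\kappa=\min\Big\{\Big\|\sum_{r=0}^pc_rM_r\Big\|:\ c\in\mathcal P_K^{p+1},\ \|c\|=1\Big\},$$

which depends on the model only through the law of $X$. Let $\mathcal M(s,L)$ be the class, defined in the Appendix, in which the constants in C1–C4 are bounded by $L$.

**Theorem 2.** *Fix $s\in(0,1]$ and $L\ge1$. Uniformly over the models in $\mathcal M(s,L)$ with $\kappa\ge1/L$,*

$$\check\gamma-\gamma=\frac1N\sum_{i>n_0}w(X_i)\Big(\tilde Y_i-\gamma_0-\sum_{r=1}^p\gamma_r\tilde X_{ri}\Big)+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

*The summands have mean zero, and $w$ is determined by the law of $X$ and satisfies $|w|\le L$. Among the laws of $X$ with $E|X|^2\le L$, those with $\kappa>0$ form an open dense set in total variation.*

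## 4. Lower Bounds

The rate $n^{-1/2}$ is already the best possible in Gaussian linear regression without distortion. The next two results concern the scope of Theorems 1 and 2. A *concave modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$.

**Theorem 3.** *Let $p,d\ge1$, and let $\omega$ be a concave modulus such that $\omega(h)=O(h^s)$ as $h\to0$ holds for no $s>0$. For every sequence of estimators $\bar\gamma_1$ there is a fixed model satisfying C1–C3, with $U$ uniform, $\psi\equiv1$ and*

$$|\phi_r(u)-\phi_r(v)|\le8\,\omega(|u-v|),\qquad r=1,\dots,p,$$

*under which $\sqrt n(\bar\gamma_1-\gamma_1)$ is not bounded in probability.*

Together, Theorems 1 and 3 give a characterization. Consider all models satisfying C1–C3 whose predictor distortions have modulus of continuity $O(\omega)$. An estimator of $\gamma$ that is root-$n$ consistent at each of them exists **if and only if** $\omega(h)=O(h^s)$ for some $s>0$. Impossibility results at a fixed distribution were obtained for other functionals by Ritov and Bickel (1990).

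**Theorem 4.** *Let $p=1$, $0<s\le1$ and $L\ge5$. There is a $c>0$ such that, for all large $n$,*

$$\inf_{\bar\gamma_1}\ \sup_{\mathcal M(s,L)}P\{|\bar\gamma_1-\gamma_1|\ge c\,n^{-4s/(4s+d)}\}\ge1/4 .$$

For $s<d/4$ this rate is slower than $n^{-1/2}$. Hence no estimator can satisfy Theorem 1 uniformly over $\mathcal M(s,L)$, and the restriction on $\kappa$ in Theorem 2 cannot simply be deleted. The predictor laws in the proof converge to the exponential law, for which $\kappa=0$. The proof uses mixtures over bins and moment matching, as do Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and Shen et al. (2020).

## 5. Discussion

Earlier estimators for CAR rely on smoothing in $U$ accurately enough that the remaining bias is negligible. Here the calibration may converge at an arbitrarily slow polynomial rate, because the linear conditional mean in (1) allows the remaining bias to be estimated. Smoothness and dimension determine the degree of the correction, and through it the limiting variance, but they do not affect the pointwise rate.

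The estimator (8) is intended to show what is attainable. It examines a very large number of degree vectors, its constants have not been tuned, and we make no claim about its efficiency or its small sample behavior. The estimator (9) is the natural candidate for numerical study. Theorems 1 and 2 apply in particular when $e$ is independent of $X$. The lower bounds use errors whose conditional law depends on $X$, so they leave open whether more can be achieved in that submodel.

## Appendix

### Technical Conditions

**C1.** The confounder $U$ takes values in $[0,1]^d$ and is independent of $(X,e)$.

**C2.** $E|X|^2+Ee^2<\infty$, $E(e\mid X)=0$, and $\operatorname{cov}(X)$ is nonsingular.

**C3.** The distortions are measurable and $E\psi(U)=E\phi_r(U)=1$. The function $\psi$ is bounded, and $\phi_1,\dots,\phi_p$ lie between two positive constants.

**C4.** For some $s\in(0,1]$ and $L<\infty$, $|\phi_r(u)-\phi_r(v)|\le L|u-v|^s$ for $r=1,\dots,p$ and all $u,v$ in the support of $U$.

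The class $\mathcal M(s,L)$ consists of the models that satisfy C1–C4 with the given $s$ and $L$ and, for $r=1,\dots,p$,

$$|\psi|\le L,\quad L^{-1}\le\phi_r\le L,\quad E|X|^2+EY^2\le L,\quad E|X_r|\ge L^{-1},\quad\operatorname{cov}(X)\succeq L^{-1}I.$$

The vector $\gamma$ is bounded on this class. Below, $C$ denotes constants that do not depend on $n$.

Three lemmas precede the proof of Theorem 1. Define

$$\Xi_j^\sigma(t)=\frac1N\sum_{i>n_0}\{\tilde Z_{ji}\chi_t^\sigma(X_i)-M_j^\sigma(t)\}.$$

The summands are centered, by C1 and C3, so $\|\Xi_j\|=O_p(n^{-1/2})$.

**Lemma 1.** *Under C1–C4 there are a nonrandom integer $K$ and numbers $\tau_n$ with $\tau_n^{K+1}=o(n^{-1/2})$ such that $P(\hat K=K)\to1$ and, in $L^2(T)$,*

$$F_j=M_jD_j+\Xi_j+o_p(n^{-1/2})\quad\text{for all }j\text{ and }\sigma. \tag{A.1}$$

*Here $D_j$ is an entire function on $\mathbb C^p$, determined by the pilot sample, with $D_j(0)=1$. With probability tending to one, $|D_j(z)-1|\le1/2$ for $|z|\le1/\tau_n$. Apart from the assertion about $\hat K$, the same holds uniformly over $\mathcal M(s,L)$ with $K=\lceil10d/s\rceil$.*

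*Proof.* For a bin of positive probability, put $\bar\phi_r(Q)=E\{\phi_r(U)\mid U\in Q\}$. Condition on which pilot observations fall in $Q$. If $Q$ is full, their average of $|\tilde X_r|$ has mean $\bar\phi_r(Q)E|X_r|$ and variance at most $Cn^{-1/4}$. There are at most $2n^{1/10}$ bins of level at most $\ell$, and $E|X_r|>0$. Chebyshev's inequality and a union bound give, with probability $1-O(n^{-1/20})$,

$$|\hat\phi_r(Q)-\bar\phi_r(Q)|\le Cn^{-1/20}\quad\text{for all }r\text{ and all full }Q. \tag{A.2}$$

A bin of probability at least $2n^{1/4}/n_0$ fails to be full with probability at most $2n^{-1/4}$, again by Chebyshev's inequality. Let $B$ be the union of the bins of level $\ell$ that are not full. With probability tending to one, its mass under the law of $U$ satisfies

$$P_U(B)\le2n^{1/10+1/4}/n_0=O(n^{-11/20}). \tag{A.3}$$

We work on the event where (A.2) and (A.3) hold.

Let $q_*$ be the least integer $q\ge1$ such that $|\bar\phi_r(Q')-\bar\phi_r(Q)|\le q2^{-l/q}$ for all $r$, all $l\ge0$, and all bins $Q'\subset Q$ of positive probability and levels $l+1$ and $l$. It exists, since by C4 any $q\ge\max(L,1/s)$ qualifies. By (A.2), $\hat q\le q_*$ for large $n$. For each $q<q_*$ the inequality fails at some fixed pair of bins, and these bins are full with probability tending to one. By (A.2), inequality (5) then fails for large $n$. Thus $P(\hat q=q_*)\to1$, and we take $K=10dq_*$.

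Let $Q_l(u)$ be the bin of level $l$ containing $u$. By C4, $\bar\phi_r(Q_l(U))\to\phi_r(U)$ almost surely. Summing the increments over $l\ge\ell$ gives $|\phi_r(U)-\bar\phi_r(Q_\ell(U))|\le C2^{-\ell/q_*}$. Together with (A.2) and C3, this shows that

$$\eta_r^\circ=1_{B^c}\log(\phi_r/\hat\phi_r)\quad\text{satisfies}\quad|\eta_r^\circ(U)|\le Cn^{-\alpha}\ \text{ almost surely},\qquad\alpha=1/(20dq_*).$$

Define, with the pilot sample held fixed,

$$D_j(z)=E\Big[\phi_j(U)\exp\Big\{\mathrm i\sum_{r:\sigma_r\ne0}z_r\eta_r^\circ(U)\Big\}\Big].$$

Since $\phi_j$ is bounded and has mean one, $D_j$ has the stated properties when $\tau_n$ is a sufficiently large multiple of $n^{-\alpha}$. Also $\alpha(K+1)>1/2$.

By (4) and (A.3), the conditional mean of $F_j$ given the pilot sample is $M_jD_j+O(n^{-11/20})$. Moreover, given the pilot sample,

$$E\big\|\tilde Z_j\{\chi_\cdot(\hat X)-\chi_\cdot(X)\}\big\|^2\le C\,EZ_j^2\,\{n^{-2\alpha}+P_U(B)\}\to0.$$

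The centered version of $F_j$ therefore differs from $\Xi_j$ by $o_p(n^{-1/2})$, which proves (A.1).

For the uniform statement, use the direct bound $|\phi_r(U)-\bar\phi_r(Q_\ell(U))|\le L2^{-\ell s}$ and take $\alpha=s/(20d)$. All constants then depend only on $p,d,s,L$. ∎

We use Lemma 1 through Cauchy's inequalities. If $f$ is holomorphic and bounded by $3$ on $\{|z|<1/\tau_n\}$, its Taylor coefficients of order $k$ are at most $3\tau_n^k$ in modulus. Its Taylor polynomial $f_K$ of degree $K$ thus satisfies

$$\sup_T|f-f_K|=O(\tau_n^{K+1})=o(n^{-1/2}),\qquad\|f_K-f(0)\|=O(\tau_n). \tag{A.4}$$

This applies to $f=-\log D_j$ and to $f=D_{p+1}/D_r$.

The next two lemmas are algebraic, with $\sigma$ and $K$ fixed. Let $\sim$ be the smallest equivalence relation on $\{0,\dots,p+1\}$ for which each $S(\mathbf k)$, $\mathbf k\in\mathcal R$, lies within one class. Lemma 2 shows that a factor common to a class does not affect (3). Lemma 3 shows that (7) determines the correction, to first order, up to such factors.

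**Lemma 2.** *For every class $A$ of $\sim$, $\sum_{j\in A}b_jM_j=0$.*

*Proof.* Let $W_k\subset\mathbb C(t)^m$ be the span, over the field of rational functions, of the relations whose entries have degree at most $k$. Every polynomial vector in $W_k$ is a relation: clear denominators, and note that a nonzero polynomial vanishes only on a null subset of $T$. By (3), $b\in W_0$.

Put $a_0=0$ and $a_{i+1}=ma_i+K$, so that $a_m\le m^mK$. The spaces $W_{a_0}\subset\dots\subset W_{a_m}$ have dimensions between $1$ and $m$. Hence $W_{a_i}=W_{a_{i+1}}$ for some $i<m$. Call this space $W$.

Let $S$ be minimal, under inclusion, among the supports of nonzero vectors in $W$. The vectors of $W$ supported in $S$ form a line, since otherwise a coordinate could be eliminated. We claim that $S=S(\mathbf k)$ for some $\mathbf k\in\mathcal R$.

Choose a basis of $W$ consisting of $v\le m$ relations of degree at most $a_i$, and let these be the rows of a matrix $\mathbf B$. The columns of $\mathbf B$ outside $S$ have a one-dimensional left kernel, and so have rank $v-1$. By Cramer's rule this kernel is spanned by a vector $y$ of signed minors of order $v-1$, with $y=1$ if $v=1$. Then $y\mathbf B$ spans the line, and its entries are polynomials of degree at most $ma_i$. Divide them by their greatest common divisor to obtain a relation $c$. Let $\mathbf k$ be its vector of degrees, with $\deg0=-1$.

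A relation in $\mathcal P_{\mathbf k+K\mathbf 1_S}$ has degree at most $a_{i+1}$. It therefore belongs to $W$, and equals $gc$ for a rational function $g$. The entries of $c$ have no common factor, so $g$ is a polynomial by unique factorization. Degrees add under multiplication. The spaces of relations in $\mathcal P_{\mathbf k+K\mathbf 1_S}$, in $\mathcal P_{\mathbf k}$, and in $\mathcal P_{\mathbf k-\mathbf 1_{\{j\}}}$ for $j\in S$ are thus $\mathcal P_Kc$, $\mathbb Cc$ and $\{0\}$, respectively. This is (6). Since $ma_i\le a_m\le m^mK$, the claim follows.

Every vector of $W$ is a linear combination of vectors of minimal support. Indeed, one can subtract a multiple of such a vector to shrink the support, and proceed by induction. By the claim, each minimal support lies within one class. Therefore $W$ is closed under setting the coordinates outside $A$ to zero. Applied to $b$, this produces a constant vector in $W$, which is a relation. ∎

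Let $\mathcal D_0$ consist of those $\delta\in\mathcal D$ with $\delta_i=\delta_j$ whenever $i\sim j$, and let $\mathcal D_1$ be its orthogonal complement in $\mathcal D$. Consider the finite-dimensional space of vectors $\theta=(\delta,(v^{\mathbf k})_{\mathbf k\in\mathcal R})$ with $\delta\in\mathcal D_1$, $v^{\mathbf k}\in\mathcal P_{\mathbf k}$ and $v^{\mathbf k}\perp c^{\mathbf k}$. On it define

$$\mathcal L\theta=\Big(\sum_j(v_j^{\mathbf k}+c_j^{\mathbf k}\delta_j)M_j\Big)_{\mathbf k\in\mathcal R}\in L^2(T)^{\mathcal R}.$$

**Lemma 3.** *The linear map $\mathcal L$ is injective.*

*Proof.* Suppose that $\mathcal L\theta=0$. Fix $\mathbf k\in\mathcal R$ and omit the superscript. The vector $(v_j+c_j\delta_j)_j$ is a relation in $\mathcal P_{\mathbf k+K\mathbf 1_{S(\mathbf k)}}$, so it equals $gc$ for some $g\in\mathcal P_K$. Thus $v_j=(g-\delta_j)c_j$.

For $j\in S(\mathbf k)$ we have $c_j\ne0$ and $\deg v_j\le\deg c_j$, so $g-\delta_j$ is constant. As $\delta_j(0)=0$, the constant is $g(0)$. Hence $v=g(0)c$, and orthogonality gives $v=0$ and $g(0)=0$. It follows that $\delta_j=g$ throughout $S(\mathbf k)$. Since $\mathbf k$ was arbitrary, $\delta\in\mathcal D_0\cap\mathcal D_1=\{0\}$. ∎

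### Proof of Theorem 1

We work on events of probability tending to one, on which in particular $\hat K=K$. Fix $\sigma$. Let $\rho_j^*$ be the Taylor polynomial of degree $K$ of $-\log D_j$. By (A.1) and (A.4), $\rho^*\in\mathcal D$, $\|\rho^*\|=O(\tau_n)$, and

$$e^{\rho_j^*}F_j=M_j+\xi_j,\qquad\xi_j=\Xi_j+o_p(n^{-1/2}).$$

Also $\|F_j-M_j\|=O_p(\tau_n+n^{-1/2})=o_p(1/\log n)$. Singular values are Lipschitz in the operator norm, and only finitely many fixed maps enter the definition of $\mathcal R$. Hence $P(\hat{\mathcal R}=\mathcal R)\to1$.

*Expansion of the correction.* Write $\hat\rho-\rho^*=\delta^0+\delta^1$ with $\delta^0\in\mathcal D_0$ and $\delta^1\in\mathcal D_1$. Both are $O(1/\log n)$, and

$$G_j=e^{\delta_j^0+\delta_j^1}(M_j+\xi_j)=M_j+o_p(1).$$

Let $\hat c^{\mathbf k}$ attain the inner minimum in (7) at $\hat\rho$. Since $\|\hat c^{\mathbf k}\cdot G\|\le\|c^{\mathbf k}\cdot G\|=o_p(1)$, we have $\|\hat c^{\mathbf k}\cdot M\|=o_p(1)$. As $\nu(\mathbf k)=1$, after multiplying by a scalar of modulus one we can write

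$$\hat c^{\mathbf k}=\frac{c^{\mathbf k}+\hat v^{\mathbf k}}{\|c^{\mathbf k}+\hat v^{\mathbf k}\|},\qquad\hat v^{\mathbf k}\perp c^{\mathbf k},\qquad\hat v^{\mathbf k}=o_p(1).$$

Put $\hat\theta=(\delta^1,(\hat v^{\mathbf k}))=o_p(1)$ and $\mathcal A\xi=(c^{\mathbf k}\cdot\xi)_{\mathbf k\in\mathcal R}$.

The factor $e^{\delta_j^0}$ is the same for all $j\in S(\mathbf k)$, and it tends to one uniformly on $T$. Take it out of the $\mathbf k$th term of (7), and then expand using $c^{\mathbf k}\cdot M=0$. This gives

$$\begin{aligned}J(\hat\rho)^{1/2}&=\{1+o_p(1)\}\Big\|\Big(\sum_j(c_j^{\mathbf k}+\hat v_j^{\mathbf k})e^{\delta_j^1}(M_j+\xi_j)\Big)_{\mathbf k}\Big\|\\&=\|\mathcal L\hat\theta+\mathcal A\xi\|+o_p(\|\hat\theta\|+n^{-1/2}).\end{aligned} \tag{A.5}$$

By Lemma 3, $\|\mathcal L\theta+\mathcal A\xi\|$ has the unique minimizer

$$\bar\theta=(\bar\delta,(\bar v^{\mathbf k}))=-(\mathcal L^*\mathcal L)^{-1}\mathcal L^*\mathcal A\xi=O_p(n^{-1/2}).$$

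Write $\bar\delta=\mathcal B\xi$, where $\mathcal B$ is a fixed bounded linear map. The point $\rho^*+\bar\delta$ is feasible in (7). Using it with the normalized vectors $c^{\mathbf k}+\bar v^{\mathbf k}$, and expanding as before, we obtain

$$J(\hat\rho)^{1/2}\le\|\mathcal L\bar\theta+\mathcal A\xi\|+o_p(n^{-1/2}).$$

An injective map on a finite-dimensional space is bounded below, so comparison with (A.5) first gives $\hat\theta=O_p(n^{-1/2})$. The remainder in (A.5) is then $o_p(n^{-1/2})$, and by the Pythagorean identity,

$$\|\mathcal L(\hat\theta-\bar\theta)\|^2=\|\mathcal L\hat\theta+\mathcal A\xi\|^2-\|\mathcal L\bar\theta+\mathcal A\xi\|^2=o_p(n^{-1}).$$

Consequently $\delta^1=\mathcal B\Xi+o_p(n^{-1/2})$.

*Expansion of the residual.* We know only that $\delta^0=O(1/\log n)$, but Lemma 2 makes this sufficient. Let $\delta_A^0$ be its common value on the class $A$. Subtracting $\sum_{j\in A}b_jM_j=0$ within each class,

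$$\begin{aligned}b\cdot G&=\sum_Ae^{\delta_A^0}\sum_{j\in A}b_j\{e^{\delta_j^1}(M_j+\xi_j)-M_j\}\\&=\sum_jb_j\{\Xi_j+(\mathcal B\Xi)_jM_j\}+o_p(n^{-1/2}).\end{aligned} \tag{A.6}$$

*The least squares step.* The matrix of the normal equations for (8) converges in probability to

$$\mathbf S=\Big(\sum_\sigma\operatorname{Re}\langle M_r^\sigma,M_{r'}^\sigma\rangle\Big)_{0\le r,r'\le p}.$$

To see that $\mathbf S$ is nonsingular, suppose that $g^{\mathrm T}\mathbf Sg=0$ for a real vector $g$, and put $V=\sum_{r=0}^pg_rZ_r$. By continuity, $E\{V\chi_t^\sigma(X)\}=0$ for every $\sigma$ and every $t\in T$.

Take $r$ with $\sigma_r\neq0$, hold the other coordinates of $t$ fixed, and replace $\mathrm it_r$ by a complex variable $z$. Since $E\{|V|(1+|X_r|)\}<\infty$, the resulting function is continuous on $0\le\operatorname{Re}z\le1$ and holomorphic in the interior. It vanishes on a boundary segment, and hence everywhere, by the reflection principle. Treating the coordinates in turn shows that $E\{V\chi_t^\sigma(X)\}=0$ for all $t\in\mathbb R^p$. As $V$ is a function of $X$, uniqueness of Fourier transforms gives $V=0$ almost surely on each sign pattern. By C2, $g=0$.

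For an array $x=(x_j^\sigma)$ of elements of $L^2(T)$, define the bounded real-linear map

$$\Lambda x=\mathbf S^{-1}\Big(\sum_\sigma\operatorname{Re}\Big\langle\sum_jb_j\{x_j^\sigma+(\mathcal B^\sigma x^\sigma)_jM_j^\sigma\},\ M_r^\sigma\Big\rangle\Big)_{0\le r\le p}.$$

The residual in (8) at $g=\gamma$ is $b\cdot G^\sigma$. The normal equations and (A.6) therefore give $\hat\gamma-\gamma=\Lambda\Xi+o_p(n^{-1/2})$. The leading term is an average of $N$ independent, identically distributed, centered vectors with covariance matrix

$$\Sigma=\operatorname{cov}\Big[\Lambda\big(\tilde Z_j\chi_\cdot^\sigma(X)\big)_{j,\sigma}\Big], \tag{A.7}$$

which is finite by C2 and C3. Since $N/n\to1$, the central limit theorem completes the proof. ∎

### Proof of Theorem 2

All orders below are uniform over the stated class. Let $\pi_r$ be the Taylor polynomial of degree $K$ of $D_{p+1}/D_r$, so that $\pi_r(0)=1$. By (3), (A.1) and (A.4),

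$$\begin{aligned}R:=F_{p+1}-\sum_{r=0}^p\gamma_r\pi_rF_r&=\sum_{r=0}^p\gamma_rM_r(D_{p+1}-\pi_rD_r)+b\cdot\Xi+o_p(n^{-1/2})\\&=\frac1N\sum_{i>n_0}(b\cdot\tilde Z_i)\chi_\cdot(X_i)+o_p(n^{-1/2}).\end{aligned}$$

For $y\in L^2(T)$, let $\Pi_Fy$ be the output of (9) with $y$ in place of $F_{p+1}$. Define $\Pi_M$ in the same way, with $M_r$ in place of $F_r$. Since $\kappa\ge1/L$ and $\|F_r-M_r\|=o_p(1)$, the least squares problem has full rank with probability tending to one, and $\|\Pi_M\|\le L$ and $\|\Pi_F-\Pi_M\|=o_p(1)$. Under full rank, $\check\gamma-\gamma=\Pi_FR$. The expansion follows with $w(x)=\Pi_M\chi_\cdot(x)$. Its summands are centered by (3), and their variances are uniformly bounded.

For two laws with $E|X|^2\le L$ at total variation distance $\epsilon$, the functions $M_0,\dots,M_p$ differ by at most $C\sqrt\epsilon$, by the Cauchy–Schwarz inequality. Thus $\kappa$ is continuous, and $\{\kappa>0\}$ is open.

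For density, let $\mu_1$ be uniform on $p+1$ affinely independent points $x_0,\dots,x_p$ with sign pattern $\sigma$ and norm at most one. Under $\mu_1$, the equation $\sum_{r\le p}c_rM_r=0$ reads

$$\sum_{k=0}^p\chi_t(x_k)\Big\{c_0(t)+\sum_{r=1}^pc_r(t)x_{kr}\Big\}=0.$$

Distinct exponentials are linearly independent over the polynomials, so each expression in braces vanishes. Affine independence then gives $c=0$. Now let $\mu$ be any law with $E|X|^2\le L$. Under $(1-\epsilon)\mu+\epsilon\mu_1$, the Gram determinant of $c\mapsto\sum_{r\le p}c_rM_r$ is a polynomial in $\epsilon$. It is nonzero at $\epsilon=1$, and hence for all small $\epsilon>0$. ∎

### Proof of Theorem 3

It suffices to take $p=d=1$. Further coordinates of $U$ can be independent uniform variables, and further predictors can be independent, undistorted standard normal variables with coefficient zero. They change none of the distances below.

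*A submodel.* Let $\mathcal F$ be the convex set of functions on $[0,1]$ with $|f|\le1$ and $|f(u)-f(v)|\le\omega(|u-v|)$, under the supremum metric. For $(a,f)\in\Theta=[1,2]\times\mathcal F$, let $V$ and $H$ be independent gamma variables with unit rate and shapes $a$ and $6$. Let $U$ be uniform and independent of them, put $c_f=\int_0^1e^f$, and set

$$Y=1/H,\qquad X=c_fV/H,\qquad\phi_1=e^f/c_f,\qquad\psi\equiv1.$$

Given $V/H=x$, the variable $H$ is gamma with shape $a+6$ and rate $1+x$. Hence $E(Y\mid X)=(1+X/c_f)/(a+5)$. Conditions C1–C3 and the stated bound on $\phi_1$ hold. The data are equivalent to copies of $(U,H,e^{f(U)}V)$.

Suppose that $\bar\gamma_1$ is root-$n$ consistent at every point of $\Theta$. Since $1/(a+5)=\gamma_0=E\tilde Y-\gamma_1E\tilde X$, there is then an estimator $\hat a_n$ of $a$ with the same property. The sets

$$\Theta_k=\{(a,f):P_{a,f}(\sqrt n\,|\hat a_n-a|>k)\le1/8\text{ for all }n\ge k\},\qquad k=1,2,\dots,$$

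cover the complete metric space $\Theta$. For fixed $n$, the law of the sample is continuous in total variation, by Scheffé's lemma. The displayed probability is therefore lower semicontinuous in $(a,f)$, by Fatou's lemma, and each $\Theta_k$ is closed.

By Baire's theorem, some $\Theta_k$ contains a ball. Shrinking the function at its center slightly towards zero, we find $a\in[1,2)$, $\epsilon_0>0$ and $f_0\in(1-\epsilon_0)\mathcal F$ such that

$$(a',f_0+f_1)\in\Theta_k\quad\text{for all }a'\in[a,a+\epsilon_0]\text{ and }f_1\in\epsilon_0\mathcal F. \tag{A.8}$$

*Two close mixtures.* By the assumption on $\omega$, there are $h_i\to0$ with $\omega(h_i)\ge h_i^{1/i}$. We restrict $n$ to the values $\lfloor h_i^{-1/5}\rfloor$, along which $\omega(n^{-5})=n^{-o(1)}$.

Let $g_{a,\lambda}$ be the gamma density with shape $a$ and rate $\lambda$, and let $\mathcal H=L^2(dx/g_{a,1})$. By dominated convergence, $(a',\lambda)\mapsto g_{a',\lambda}$ is infinitely differentiable as a map into $\mathcal H$ near $(a,1)$. For $j\ge1$, the function $\partial_\lambda^jg_{a,1}/g_{a,1}$ is a polynomial of exact degree $j$ with mean zero under $g_{a,1}$. Polynomials are dense in $L^2(g_{a,1})$, and $\partial_ag_{a,1}/g_{a,1}$ has mean zero. So for any $\epsilon>0$ there are an integer $I\ge1$ and real $\beta_1,\dots,\beta_I$ with

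$$\Big\|\partial_ag_{a,1}-\sum_{j=1}^I\beta_j\partial_\lambda^jg_{a,1}\Big\|_{\mathcal H}\le\epsilon.$$

Put $\tau=\epsilon_0\omega(n^{-5})/(2I)$ and $\lambda_i=1-i\tau$ for $i=0,\dots,I$. Replacing the derivatives by backward difference quotients of step $\tau$ gives real weights $w_i$ with

$$\sum_iw_i=0,\qquad|w_i|\le C\tau^{-I},\qquad\sum_iw_ig_{a,\lambda_i}\to\sum_j\beta_j\partial_\lambda^jg_{a,1}\ \text{ in }\mathcal H.$$

Let $\Delta=3k/\sqrt n$. Since $\Delta\tau^{-I}\to0$, both $\pi_0(i)=(I+1)^{-1}+\Delta w_i$ and $\pi_1(i)=(I+1)^{-1}$ are probability vectors for large $n$. The densities

$$p_0=\sum_i\pi_0(i)g_{a,\lambda_i},\qquad p_1=\sum_i\pi_1(i)g_{a+\Delta,\lambda_i}$$

satisfy $\|p_1-p_0\|_{\mathcal H}\le\Delta\{\epsilon+o(1)\}$. Also $p_0\ge g_{a,1}/2$ for large $n$, because $g_{a,\lambda}\ge\lambda^ag_{a,1}$ for $\lambda\le1$. The chi-squared divergence of $p_1^{\otimes n}$ from $p_0^{\otimes n}$ is thus at most $\exp\{18k^2\epsilon^2+o(1)\}-1$. Fix $\epsilon$ so small that their total variation distance is eventually at most $1/2$.

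*Realization by distortions.* Divide $[0,1]$ into $n^3$ equal intervals. Under hypothesis $j\in\{0,1\}$, take shape $a+j\Delta$, and draw an index $i$ from $\pi_j$ independently for each interval. On that interval let $f_1=-\log\lambda_i$, except within $n^{-5}$ of the endpoints, where $f_1$ falls linearly to zero. For large $n$ we have $0\le f_1\le2I\tau\le\epsilon_0$, and by concavity,

$$|f_1(u)-f_1(v)|\le\epsilon_0\,\omega(n^{-5})\min(1,n^5|u-v|)\le\epsilon_0\,\omega(|u-v|).$$

Take $f=f_0+f_1$. By (A.8), the test that rejects hypothesis $0$ when $\hat a_n>a+\Delta/2$ has both error probabilities at most $1/8$. The two mixture laws of the sample are therefore at total variation distance at least $3/4$.

However, with probability $1-O(1/n)$, the $U_i$ fall in distinct intervals and avoid the sloping parts. Given such $U_i$, the observable variables $e^{-f_0(U_i)}e^{f(U_i)}V_i$ are independent with density $p_j$. The $H_i$ are independent of them and have the same law under both hypotheses. The distance is thus at most $1/2+O(1/n)$, a contradiction. ∎

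### Proof of Theorem 4

Let $1/h=\lceil n^{2/(4s+d)}\rceil$ and $\tau=c_0h^s$, where $c_0>0$ is a small constant. Fix an integer $I>(4s+d)/(2s)$, so that $n\tau^I\to0$. Gauss–Hermite quadrature provides a finitely supported law $w$ whose first $I+1$ moments are those of $N(0,1)$. Its tilted mean

$$\mu(v)=\frac{\sum_\zeta\zeta w(\zeta)e^{v\zeta}}{\sum_\zeta w(\zeta)e^{v\zeta}}$$

satisfies $|\mu(v)-v|\le C|v|^I$ for all real $v$. Near zero this follows from the matching of cumulants, and elsewhere from the boundedness of $\mu$.

Let $V$ be standard exponential and $W\sim N(1,1)$, independently, and let $p_\zeta$ be the density of $\big(V/(1+\tau\zeta),\,(1-\tau\zeta)W\big)$. Let $\pi$ be the probability law with $\pi(\zeta)\propto w(\zeta)/(1+\tau\zeta)$, and put $\bar p=\sum_\zeta\pi(\zeta)p_\zeta$. For $(X',Y')\sim\bar p$, the conditional law of $\zeta$ given $X'=x$ is proportional to $w(\zeta)e^{-\tau\zeta x}$. Hence

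$$E(Y'\mid X'=x)=1-\tau\mu(-\tau x)=1+\tau^2x+r(x),\qquad|r(x)|\le C\tau^{I+1}x^I.$$

Partition $[0,1]^d$ into cubes of side $h$. Under both hypotheses below, $U$ is uniform on the union of the concentric cubes of side $h/2$.

Under hypothesis $1$ there is no distortion, and $(X,Y)=(X',Y'-r(X'))$. The slope is $\tau^2$. Given $X'$, the variable $Y'$ is a mixture of normal variables with standard deviations at least $1/2$. The law of $(X,Y)$ is thus within $CE|r(X')|=o(1/n)$ of $\bar p$ in total variation. The law of the sample is then within $o(1)$ of $\bar P=(P_U\otimes\bar p)^{\otimes n}$.

Under hypothesis $0$, draw $\zeta_j\sim\pi$ independently for each cube. On cube $j$ put

$$\phi_1=\frac1{c_1(1+\tau\zeta_j)},\qquad\psi=\frac{1-\tau\zeta_j}{c_2},$$

where $c_1,c_2=1+O(\tau)$ are chosen so that both functions have mean one. Take $X=c_1V$ and $Y=c_2W$. The slope is zero, and $(\tilde X,\tilde Y)$ has density $p_{\zeta_j}$ on cube $j$. The small cubes are at least $h/2$ apart, so C4 holds when $c_0$ is small. Under both hypotheses, $EX^2+EY^2\to4$, $EX\to1$ and $\operatorname{var}(X)\to1$. All these models therefore belong to $\mathcal M(s,L)$ for large $n$.

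It remains to compare the mixture $P_0$ under hypothesis $0$ with $\bar P$. Put

$$B(\zeta,\zeta')=\int\frac{(p_\zeta-\bar p)(p_{\zeta'}-\bar p)}{\bar p}.$$

This has mean zero for independent $\zeta,\zeta'\sim\pi$. The weights $\pi(\zeta)$ are bounded below, so

$$\int\frac{(p_\zeta-p_{\zeta'})^2}{\bar p}\le C\int\big(\sqrt{p_\zeta}-\sqrt{p_{\zeta'}}\big)^2\le C\tau^2.$$

The last step holds because the exponential and normal parameters differ by $O(\tau)$. Convexity and the Cauchy–Schwarz inequality now give $|B|\le C\tau^2$. Using an independent copy $(\zeta_j')$ of the draws, and then Hoeffding's lemma,

$$\int\Big(\frac{dP_0}{d\bar P}\Big)^2d\bar P=E\Big\{1+h^d\sum_jB(\zeta_j,\zeta_j')\Big\}^n\le E\exp\Big\{nh^d\sum_jB(\zeta_j,\zeta_j')\Big\}\le\exp(Cn^2h^d\tau^4).$$

Since $n^2h^d\tau^4\le c_0^4$, a small $c_0$ makes the total variation distance between the two hypotheses at most $1/2$ for large $n$. Every estimator then errs by at least $\tau^2/2$ with probability at least $1/4$ under one of the models. Finally, $\tau^2\asymp n^{-4s/(4s+d)}$. ∎
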